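\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case Sparse Datasets for Binary Logistic Regression:\\
Separating Linear Span, Deterministic and Randomized Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case logistic regression datasets of Ouyang and Squires have at most two nonzero features per sample, until they are rotated to remove the linear span assumption. We ask what happens if the datasets must stay sparse. Consider $n$ features, at most $s\ge2$ nonzero features per sample, any number of samples, and a minimizer with bounded entries. At high accuracy, linear span methods need $\Omega(n)$ first-order oracle inquiries. We prove that, up to logarithmic factors, the complexity is $\sqrt{sn}$ for deterministic methods and $s$ for randomized methods. The deterministic lower bound covers every method that has bounded inquiries or ignores additive constants in the objective. Thus, on sparse data, the linear span assumption costs a polynomial factor, and for $s=2$ randomization reduces the number of inquiries from $\widetilde\Theta(\sqrt n)$ to a power of $\log n$.
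\end{abstract}

\section{Introduction}
\label{sec:intro}

We first fix notation. The $i$-th entry of a vector $x$ is $x^{(i)}$, and $x$ is $s$-sparse if it has at most $s$ nonzero entries. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The letter $C$ and the symbols $O,\Omega$ hide universal constants, and a tilde also hides powers of $\log(n/\eps)$. For $2\le s\le n$, let $\cC_s$ be the closed convex cone of finite sums $\sum_i w_iw_i^\top$ with $s$-sparse $w_i\in\R^n$. These are the matrices of \emph{factor width} at most $s$ \citep{boman}.

We study two questions.
\begin{itemize}
\em
\item If every sample has only a few nonzero features, how many inquiries does a first-order method need on a worst-case logistic regression dataset?
\item Is the answer the same for linear span methods, general deterministic methods and randomized methods?
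\end{itemize}

A dataset consists of $A\in\R^{N\times n}$, with rows $a_i^\top$, and $b\in\{-1,1\}^N$. In the normalization of \citet{os}, its loss is
\begin{equation}
\label{eq:loss}
l(x)=\sum_{i=1}^N2\log\bigl(1+e^{-b^{(i)}a_i^\top x}\bigr)
=2N\log2+\sum_{i=1}^N\phi(a_i^\top x)-b^\top Ax,
\end{equation}
where $\phi(u):=2\log\cosh(u/2)$. Note that $0<\phi''\le\phi''(0)=1/2$ and $|\phi'''|\le\phi''$.

For $D,L>0$, let $\cD(n,s,D,L)$ be the class of datasets, with any number $N$ of samples, such that every $a_i$ is $s$-sparse, $\|a_i\|_1\le1$, $\|A\|^2\le L$, and $l$ has a global minimizer in $[-D,D]^n$. Let $x^*$ be the shortest such minimizer and $l^*=l(x^*)$. For $0<\eps\le1/2$, we call $\hat x$ an \emph{$\eps$-solution} if
\[
l(\hat x)-l^*\le\eps L\|x^*\|^2 .
\]

A first-order method knows $n,s,D,L,\eps$. It adaptively chooses inquiry points $x_1,\dots,x_T$, receives $(l(x_t),\nabla l(x_t))$, and outputs $\hat x$. Only inquiries are counted. A \emph{linear span method} keeps every inquiry and its output in the span of the earlier gradients. Our deterministic lower bound, and no other result, uses the following assumption.

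\begin{assumption}
\label{as:tame}
At least one of the following holds.
\begin{enumerate}
\item[(i)] The inquiries and the output stay in a bounded set, of any size, as the dataset ranges over $\cD(n,s,D,L)$.
\item[(ii)] The method uses only gradients and differences of function values.
\end{enumerate}
\end{assumption}

Its purpose is to exclude methods that read the sample size from $l(0)=2N\log2$ and then inquire at points that go to infinity with $N$.

\subsection{Related Work}

The accelerated gradient method \citep{nesterov} finds an $\eps$-solution with $O(\eps^{-1/2})$ inquiries. The results closest to ours are the following.
\begin{itemize}
\item \citet{os} prove that this rate is optimal for deterministic methods on logistic regression as long as $T\le n/C$. Their datasets are $2$-sparse for linear span methods. For general methods they apply the rotation argument of \citet{nemirovski}, which does not preserve sparsity.
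\item On dense problems, the classical lower bounds persist under randomization \citep{woodworth,braverman,dem}. Known gains from leaving the usual classes of methods include a logarithmic factor for finite sums \citep{hannah}.
\item A Hessian with a sparse pattern can be estimated from few gradient differences \citep{cpr}. This does not apply here, because $A^\top A$ can be completely dense when $s=2$.
\item \citet{jlmsst} give a randomized algorithm that spectrally approximates a nonnegative combination of known positive semidefinite matrices, such as a graph Laplacian. Its number of matrix--vector products is polynomial in the logarithms of the dictionary size and the condition number.
\item \citet{amsel} give a randomized algorithm that finds a near-best Frobenius norm approximation from a finite family $\mathcal F$ with about $\sqrt{\log|\mathcal F|}$ products.
\end{itemize}

Two comments place our results against this list. First, the randomized bounds build on known ideas. The upper bound follows the scheme of \citet{jlmsst}, with an analysis that is linear in $s$, and the lower bound uses a hidden Gaussian matrix as in \citet{braverman}. Second, our main contribution is the pair of deterministic bounds of order $\sqrt{sn}$. We know of no earlier version of either one, even for linear systems.

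\subsection{Motivation and Main Results}

The linear span assumption is usually treated as a convenience that a rotation can remove. Sparsity is a basic property of data that rotations destroy. It is also natural here: the rows of the dataset of \citet{os} are multiples of $e_{j+1}-e_j$ and $e_1$, so it describes pairwise comparisons along a path.

For fixed $D$ and all $\eps$ below a universal constant, the worst-case number of inquiries needed for an $\eps$-solution on $\cD(n,s,D,L)$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Linear span methods & $\Omega(\min\{\eps^{-1/2},\,n\})$ & \citet{os}\\
Deterministic methods (Assumption \ref{as:tame}) & $\widetilde\Theta(\min\{\eps^{-1/2},\,\sqrt{sn}\})$ & Theorems \ref{thm:detlb}, \ref{thm:detub}\\
Randomized methods & $\widetilde\Theta(\min\{\eps^{-1/2},\,s\})$ & Theorems \ref{thm:randub}, \ref{thm:randlb}\\
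\hline
\end{tabular}
\end{center}
For $s=2$, $D=1$ and $\eps=n^{-2}$, the three bounds are $\Omega(n)$, $\widetilde\Theta(\sqrt n)$ and $O(\log^5n)$. The lower bounds lose no logarithms and hold for every $D$. The new upper bounds carry a factor $1+D$.

It suffices to prove each lower bound for one value of $L$ and all $D>0$. Indeed, repeating every sample $j$ times and multiplying the rows by $\theta\in(0,1]$ replaces $l(x)$ by $j\,l(\theta x)$. This maps $\cD(n,s,D,L)$ into $\cD(n,s,D/\theta,j\theta^2L)$ and preserves the accuracy measure.

The first line of the table needs only a different choice of constants in Section 2 of \citet{os}. Their dataset in dimension $k$ has parameters $\sigma>\zeta>0$, satisfies $\|a_i\|_1\le4\sigma$ and $\|A\|\le8\sigma$, and has minimizer $c(1,\dots,k)^\top$, where $c\to0$ as $\zeta\uparrow\sigma$. After $T$ inquiries, a linear span method has error at least $4(k-T)(\sigma c\tanh\sigma c-\log\cosh\sigma c)$. Take $k=2T\le n$, $\sigma=1/4$ and $\zeta$ close to $\sigma$, and pad with zero columns. The dataset lies in $\cD(n,2,D,4)$, and the error is at least $Tc^2/16\ge\|x^*\|^2/(128T^2)$.

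Section \ref{sec:detlb} constructs sparse worst-case datasets for deterministic methods. Section \ref{sec:detub} gives the matching method, and Section \ref{sec:rand} treats randomized methods.

\section{Worst-Case Sparse Datasets for Deterministic Methods}
\label{sec:detlb}

We hide the classical tridiagonal quadratic in a matrix of factor width $s$, and then reproduce the oracle's answers exactly with a logistic regression dataset. A block of $O(T)$ coordinates can hide about $s$ links of a chain of length $O(T)$, so dimension $O(T+T^2/s)$ will suffice.

\subsection{A Special Class of Matrices}

\begin{lemma}
\label{lem:width}
If $\Delta$ is diagonal, $0\preceq G\preceq\Delta$ and $\operatorname{rank}G\le s-1$, then $\Delta-G\in\cC_s$.
\end{lemma}

\begin{proof}
After restricting to the support of $\Delta$ and rescaling coordinates, we may assume $\Delta=I$. Then $G$ is a convex combination of orthogonal projectors $UU^\top$, where $U$ has $r\le s-1$ orthonormal columns. By the Cauchy--Binet formula,
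\[
x^\top(I-UU^\top)x=\det\bigl([U\ x]^\top[U\ x]\bigr)=\sum_{|S|=r+1}\det\bigl([U\ x]_S\bigr)^2,
\]
where the subscript selects rows. Each determinant on the right is a linear form in at most $s$ entries of $x$.
\end{proof}

Put $r=s-1$. Give each index $j\ge1$ the label $\beta(j)=2j/r$ if $r$ divides $j$, and $\beta(j)=2\lfloor j/r\rfloor+1$ otherwise. Let $S_1,S_2,\dots$ be disjoint, possibly empty, sets of coordinates.

\begin{lemma}
\label{lem:chain}
Let $q_1,\dots,q_K$ be orthonormal, with $q_j$ supported on $S_{\beta(j)}$, and set $q_j=0$ for all other $j$. Then
\begin{equation}
\label{eq:H}
H:=4I-\sum_{j=0}^K(q_j+q_{j+1})(q_j+q_{j+1})^\top\in\cC_s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_\beta$ be the coordinate projector onto $S_\beta$, with $\Pi_0=0$. For $i\ge0$ define
\[
\Delta_i=2\Pi_{2i}+4\Pi_{2i+1}+2\Pi_{2i+2},\qquad
G_i=\sum_{ir\le j<(i+1)r}(q_j+q_{j+1})(q_j+q_{j+1})^\top .
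\]
The inequality $(u+v)^2\le2u^2+2v^2$ and orthonormality give $G_i\preceq\Delta_i$. Since $G_i$ has rank at most $r$, Lemma \ref{lem:width} gives $\Delta_i-G_i\in\cC_s$. The remainder $H-\sum_i(\Delta_i-G_i)=4I-\sum_i\Delta_i$ is diagonal and nonnegative.
\end{proof}

\subsection{From Quadratic Functions to Datasets}

Many small samples approximate a quadratic function, but an exact oracle can detect any approximation error. We therefore add a small fixed background whose samples can be rescaled to absorb the error. Call a sequence $(c_i)_{i\ge1}$ of $s$-sparse vectors a \emph{background} if $\sum_i\|c_i\|_1^2\le1/4$ and it contains infinitely many nonzero multiples of every nonzero $s$-sparse integer vector. Backgrounds exist, with $\sum_i\|c_i\|_1^2$ as small as we wish.

\begin{lemma}
\label{lem:interp}
Fix a background and an integer $m$. For $N=1,2,\dots$, let $X_N$ be an $m$-tuple of points of $\R^n$ and let $H_N\in\cC_s$. Assume both sequences are bounded, and put
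\[
g_N(x)=\tfrac12x^\top H_Nx+2\sum_{i\ge1}\phi(c_i^\top x).
\]
Then for some $N$ there are $s$-sparse vectors $v_1,\dots,v_k$, with $2k<N$ and $\|v_i\|_1\le1$, such that $2\sum_{i\le k}\phi(v_i^\top x)$ and $g_N$ have the same values and gradients on $X_N$ and the same Hessian at $0$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $X_N\to X$ and $H_N\to H\in\cC_s$. Let $\nu=4m+4$, and let $\mathcal B$ be the Banach space of $n\nu$ times continuously differentiable functions on a centered cube containing all the points.

For a tuple $Y=(y_1,\dots,y_m)$ in the cube, let $\cI_Yg$ be the tensor product Hermite interpolant of $g$, of degree less than $\nu$ in each variable. Its nodes in the $u$-th variable are the roots, with multiplicity, of
\[
t^4\prod_{j=1}^m\bigl(t^2-(y_j^{(u)})^2\bigr)^2 .
\]
By Newton's interpolation formula and the Hermite--Genocchi formula for divided differences, $\cI_Yg$ is jointly continuous in $Y$ and $g\in\mathcal B$, even when nodes merge. If $\cI_Yg=0$, then $g$ and $\nabla g$ vanish on $Y$ and $\nabla^2g(0)=0$. So it suffices to match the interpolants.

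Let $\cP$ be the span of the monomials that have positive even total degree, have degree less than $\nu$ in each variable, and involve at most $s$ variables. It contains all quadratic forms. Since the nodes are symmetric and include $0$, it also contains $\cI_Y[\phi(a^\top x)]$ for every $s$-sparse $a$.

We claim that the polynomials $\frac{d}{dt}\big|_{t=1}\cI_X[\phi(tc_i^\top x)]$, $i\ge1$, span $\cP$. Suppose a linear functional $\Lambda$ on $\cP$ annihilates them all, and let $w\neq0$ be an $s$-sparse integer vector. For small $|t|$,
\[
\Lambda\cI_X[\phi(tw^\top x)]=\sum_{j\ge1}\phi_{2j}\,t^{2j}\,\Lambda\cI_X[(w^\top x)^{2j}],
\]
where $\phi_{2j}$ are the Taylor coefficients of $\phi$. The derivative of this series vanishes along a sequence of nonzero $t$ tending to $0$, so all its coefficients vanish. Every odd Taylor coefficient of $\tanh$ is nonzero, so $\phi_{2j}\ne0$ and $\Lambda\cI_X[(w^\top x)^{2j}]=0$. For each support $S$ of size $s$, this is a polynomial in $w$ that vanishes on $\mathbb Z^S$. Hence $\Lambda\cI_X$ annihilates each monomial of degree $2j$ in the variables of $S$. As $\cI_X$ is the identity on $\cP$, we get $\Lambda=0$, which proves the claim.

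Consequently, for some $M$ the map
\[
\Theta(Y,t)=\cI_Y\Bigl[2\sum_{i\le M}\phi(t^{(i)}c_i^\top x)\Bigr]\in\cP
\]
has a surjective $t$-derivative at $(X,\mathbf 1)$. Both $\Theta$ and its $t$-derivative are continuous. Fix a norm on $\cP$. The implicit function theorem gives $\eta>0$ such that
\begin{equation}
\label{eq:ift}
\Theta(Y,t)-\Theta(Y,\mathbf 1)=p
\end{equation}
has a solution $t\in[0,2]^M$ whenever $Y$ is close to $X$ and $p\in\cP$ has norm less than $\eta$.

As $a\to0$, we have $\phi(a^\top x)=(a^\top x)^2/4+O(\|a\|^4)$ in $\mathcal B$, with a constant depending on $\mathcal B$. Thus the background series converges in $\mathcal B$, and $2j\phi(w^\top x/\sqrt j)\to(w^\top x)^2/2$ as $j\to\infty$. Since $H\in\cC_s$, there is a finite sum $\tilde g=2\sum_i\phi(\tilde v_i^\top x)$, with $s$-sparse $\tilde v_i$ and $\|\tilde v_i\|_1\le1$, such that
\[
p_N:=\cI_{X_N}\Bigl[\tfrac12x^\top H_Nx+2\sum_{i>M}\phi(c_i^\top x)-\tilde g\Bigr]\in\cP
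\]
has norm less than $\eta$ for all large $N$ in the subsequence. Solve \eqref{eq:ift} with $Y=X_N$ and $p=p_N$. The vectors $t^{(i)}c_i$, $i\le M$, together with the $\tilde v_i$, give a function with the same interpolant as $g_N$. Their number $k$ does not depend on $N$, so we can take $N>2k$.
\end{proof}

\subsection{Lower Complexity Bound}

\begin{theorem}
\label{thm:detlb}
Let $\cM$ be a deterministic first-order method that satisfies Assumption \ref{as:tame} and makes at most $T$ inquiries, where $T+2\le\sqrt{sn}/8$. Then there is a dataset in $\cD(n,s,D,L)$ on which its output satisfies
\[
l(\hat x)-l^*\ge\frac{L\|x^*\|^2}{36(T+2)^2}>0 .
\]
\end{theorem}

\begin{proof}
We may take $L=9$ and assume that $\cM$ makes exactly $T$ inquiries. Extend $\cM$ to arbitrary sequences of answers while preserving Assumption \ref{as:tame}. In case (i), this is done by replacing any point outside the bounded set by $0$.

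Set $m=T+2$, $K=2m-1$ and $\tau=\min\{1,D\}/(20m)$. Give each label $\beta(j)$, $j\le K$, a block of $T+K+1\le3K/2$ coordinates, with $1\in S_{\beta(1)}$. These blocks fit, because $K\le\sqrt{sn}/4$ implies
\[
\frac{3K}2\Bigl(\frac{2K}{s-1}+1\Bigr)\le\frac{6K^2}s+\frac{3K}2\le n .
\]
Fix a background with $\sum_i\|c_i\|_1^2\le\tau^2$. With $H$ as in \eqref{eq:H}, define
\[
F(x)=\phi(\tau x^{(1)})+2\sum_i\phi(c_i^\top x),\qquad Q(x)=\tfrac12x^\top Hx-\tau x^{(1)} .
\]
Then $0\le F(x)\le\frac34\tau^2\|x\|^2$ and $\nabla^2F(0)\preceq\frac32\tau^2I$.

For each $N$, we run $\cM$ on $f_N=2N\log2+F+Q$ and choose the $q_j$ during the run. Start with $q_1=e_1$, and write $x_{T+1}=\hat x$. Once $x_t$ is announced, choose a unit vector $q_{t+1}$ in its block, orthogonal to $x_1,\dots,x_t$ and $q_1,\dots,q_t$. At the end, choose the remaining $q_j$ in the same way, orthogonal to all the $x_t$. Each choice is subject to at most $T+K$ linear conditions, so it is possible. Since $q_j\perp x_t$ for $j>t$, the product $Hx_t$ depends only on $q_1,\dots,q_{t+1}$. Hence each answer is determined when it is needed.

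Write $y_j=q_j^\top x$, and let $x_\perp$ be the component of $x$ orthogonal to all $q_j$. Then
\[
Q(x)=\frac12\sum_{j=0}^K(y_j-y_{j+1})^2-\tau y_1+2\|x_\perp\|^2 .
\]
The least eigenvalue of $H$ is $4\sin^2(\pi/(4m))\ge m^{-2}$. Subject to $y_j=0$ for $j>k$, the minimum of $Q$ is $-\tau^2k/(2k+2)$. The unconstrained minimizer is $z=\tau\sum_{j\le K}(1-j/(2m))q_j$, and $\|z\|^2\le2\tau^2m/3$. Comparing $k=m-1$ with $k=K$ gives
\begin{equation}
\label{eq:gap}
Q(\hat x)-Q(z)\ge\frac{\tau^2}{4m}\ge\frac{3\|z\|^2}{8m^2}.
\end{equation}
The minimizer $x^*$ of $f_N$ is nonzero and satisfies
\[
\frac{\|x^*-z\|^2}{2m^2}\le Q(x^*)-Q(z)\le F(z)\le\frac{3\|z\|^2}{1600m^2}.
\]
Therefore $\|x^*\|\le1.1\|z\|\le D$, and
\begin{equation}
\label{eq:gap2}
f_N(\hat x)-f_N(x^*)\ge Q(\hat x)-Q(z)-F(z)\ge\frac{\|x^*\|^2}{4m^2}.
\end{equation}

Let $X_N=(x_1,\dots,x_{T+1},x^*)$ and $H_N=H$ be the outcome of the $N$-th run. These sequences are bounded; in case (ii) we can make them independent of $N$. Take $N$ and $v_1,\dots,v_k$ from Lemma \ref{lem:interp}. Form a dataset from the sample $\tau e_1$ with label $1$, two copies of each $v_i$ with opposite labels, and $N-2k-1$ zero rows.

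By \eqref{eq:loss}, its loss $l$ has the same values and gradients as $f_N$ on $X_N$. So $\cM$ behaves on $l$ exactly as on $f_N$, and $x^*$ minimizes $l$. Moreover, $A^\top A=2\nabla^2l(0)=2H+2\nabla^2F(0)$ is positive definite with norm at most $9$. Thus $x^*$ is the only minimizer, the dataset lies in $\cD(n,s,D,9)$, and \eqref{eq:gap2} is the desired bound.
\end{proof}

\section{A Matching Deterministic Method}
\label{sec:detub}

The construction above shows that some directions can always be hidden from a deterministic method. We now show that about $k$ well-chosen products with a matrix in $\cC_s$ leave only about $sn/k$ hidden directions. Each of these can be corrected at logarithmic cost when it is met. Balancing $k$ against $sn/k$ gives $\sqrt{sn}$.

For a positive definite $H$, a \emph{quadratic problem} is to minimize $Q(y)=g^\top y+\frac12y^\top Hy$ over a closed convex set $\cY\ni0$, where $g$ and $\cY$ are known. Let $Q^*\le0$ be the minimum. We say that $y\in\cY$ has \emph{accuracy} $\delta\in(0,1)$ if $Q(y)-Q^*\le\delta|Q^*|$.

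\subsection{Correcting an Imperfect Preconditioner}

The next proof is a potential argument in the tradition of \citet{byrd}. The potential is the symmetric divergence studied by \citet{sra}.

\begin{lemma}
\label{lem:solver}
Let $P\succ0$ and $\kappa\ge2$ be known. Suppose that the eigenvalues of $P^{-1}H$ lie in $[1/\kappa,\kappa]$, and that at most $r$ of them lie outside $[1/4,4]$. Then $k$ quadratic problems with Hessian $H$ can be solved deterministically to accuracy $\delta$ with $O\bigl((k+r\log\kappa)\log(n\kappa/\delta)\bigr)$ products with $H$ in total.
\end{lemma}

\begin{proof}
Maintain one matrix $M$ across all problems, starting with $M=P$. For each problem, start at $y=0$ and iterate
\[
y^+=\operatorname{Proj}_\cY\bigl(y-\tfrac1{40}M^{-1}\nabla Q(y)\bigr),\qquad d=y^+-y,\qquad w=Hd,
\]
where the projection is in the norm $\|\cdot\|_M$. A step costs one product. After each step, test whether
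\[
\text{(a) } w^\top M^{-1}w\le40\,d^\top w,\qquad\text{(b) } d^\top Md\le40\,d^\top w .
\]
If (a) fails, add $ww^\top/(w^\top M^{-1}w)$ to $M$. Otherwise, if (b) fails, add $dd^\top/(d^\top Md)$ to $M^{-1}$. After either update, restart the current problem.

We first count the updates. Define $H_0$ by replacing with $1$ each eigenvalue of $P^{-1/2}HP^{-1/2}$ in $[1/4,4]$, and then multiplying on both sides by $P^{1/2}$. Thus $H_0/4\preceq H\preceq4H_0$. Let
\[
\Psi(M)=\log\det\tfrac12(H_0+M)-\tfrac12\log\det H_0-\tfrac12\log\det M=\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}},
\]
where $\mu_i$ are the eigenvalues of $M^{-1}H_0$. Then $\Psi\ge0$ and $\Psi(P)\le\frac r2\log\kappa$.

In coordinates where $M=I$, an update of the first kind adds $vv^\top$ for a unit vector $v$ with $v^\top H^{-1}v<1/40$. Hence $v^\top H_0^{-1}v<1/10$, and $\Psi$ changes by
\[
\log\bigl(1+v^\top(H_0+I)^{-1}v\bigr)-\tfrac12\log2\le\log1.1-\tfrac12\log2<-\tfrac14 .
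\]
This update increases $\tr(H^{-1}M)$ by less than $1$ and does not increase $\tr(M^{-1}H)$. Inverting all matrices preserves $\Psi$ and exchanges the two kinds of updates. So there are at most $2r\log\kappa$ updates, and throughout
\[
\omega^{-1}M\preceq H\preceq\omega M,\qquad\omega:=3n\kappa .
\]

If a step passes both tests, nonexpansiveness of the projection shows that the next step $d'$ satisfies
\[
\|d'\|_M^2\le\|d-\tfrac1{40}M^{-1}w\|_M^2\le\|d\|_M^2-\tfrac1{40}d^\top w\le(1-40^{-2})\|d\|_M^2 .
\]
The first step $d_0$ satisfies $g^\top d_0\le-40\|d_0\|_M^2$, so $Q^*\le Q(d_0/\omega)\le-\|d_0\|_M^2/\omega$. Finally, the optimality condition of the projection gives, for every $u\in\cY$,
\[
Q(u)\ge Q(y^+)+\bigl((H-40M)d\bigr)^\top(u-y^+)+\tfrac12\|u-y^+\|_H^2 .
\]
Hence $Q(y^+)-Q^*\le\frac12\|(H-40M)d\|_{H^{-1}}^2\le41^2\omega\|d\|_M^2$. It follows that $O(\log(\omega/\delta))$ consecutive passing steps give accuracy $\delta$. There are at most $k+2r\log\kappa$ runs, none longer than this.
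\end{proof}

\subsection{Learning a Preconditioner}

We use two published results. The first is the sparsification theorem of \citet{bss}: for $H=\sum_iw_iw_i^\top\in\R^{n\times n}$ and $\theta\in(0,1)$, there are weights $\alpha_i\ge0$, of which $O(n/\theta^2)$ are nonzero, with
\begin{equation}
\label{eq:bss}
(1-\theta)H\preceq\sum_i\alpha_iw_iw_i^\top\preceq(1+\theta)H .
\end{equation}
The second is Theorem 1.4 of \citet{kmr}, combined with Dudley's entropy bound. Let $\mathcal A=-\mathcal A$ be a set of matrices of Frobenius norm at most $\rho$, let $\mathcal N(\mathcal A,\theta)$ be its covering number in the spectral norm, and let $\xi$ have independent uniform signs as entries. Then
\begin{equation}
\label{eq:kmr}
\mathbb E\sup_{B\in\mathcal A}\bigl|\|B\xi\|^2-\|B\|_F^2\bigr|\le C(\rho\gamma+\gamma^2),\qquad
\gamma=\int_0^\infty\sqrt{\log\mathcal N(\mathcal A,\theta)}\,d\theta .
\end{equation}

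For $\kappa\ge2$ and $P\succ0$, define
\[
\cH_\kappa=\{H\in\cC_s:I\preceq H\preceq\kappa I\},\qquad R_P(H)=(I+P^{-1/2}HP^{-1/2})^{-1}.
\]
We sketch the resolvent $R_P(H)$ instead of $H$ because its norm is at most $1$, however badly $P$ misjudges the hidden directions. Write $\ell=\log(n\kappa)$ and $\Gamma=\sqrt{sn\ell^3}$.

\begin{lemma}
\label{lem:sketch}
For every $P\succ0$ and integer $k\ge1$, there is $X\in\{\pm k^{-1/2}\}^{n\times k}$ such that every $E=R_P(H)-R_P(H')$ with $H,H'\in\cH_{2\kappa}$ satisfies
\[
\|E\|_F\le\max\bigl\{2\|EX\|_F,\ C\Gamma/\sqrt k\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $H\in\cH_{2\kappa}$ and $\theta\le1/4$. By \eqref{eq:bss}, $H$ is approximated within a factor $1\pm\theta$ by $V^\top V$, where $V$ has $m=O(n/\theta^2)$ rows, all $s$-sparse, and $\|V\|\le2\sqrt\kappa$. Round the entries of $V$ to multiples of $\theta/(C\sqrt{mn\kappa})$. This changes $V^\top V$ by at most $\theta$ in norm. Since $H\succeq I$, the result $\tilde H$ approximates $H$ within a factor $1\pm2\theta$, and so $\|R_P(H)-R_P(\tilde H)\|\le4\theta$. There are $\exp(O(ms\log(n\kappa/\theta)))$ possible rounded matrices.

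The set $\mathcal E=\{t(R_P(H)-R_P(H')):0\le t\le1,\ H,H'\in\cH_{2\kappa}\}$ is symmetric and lies in the spectral unit ball. For $\theta\le1$, the count above and the volume bound give
\[
\log\mathcal N(\mathcal E,\theta)\le C\min\bigl\{sn\theta^{-2}\log(n\kappa/\theta),\ n^2\log(3/\theta)\bigr\}.
\]
Use the first bound for $\theta\ge1/n$ and the second for $\theta<1/n$. This shows that the entropy integral of any subset of $\mathcal E$ is $O(\Gamma)$.

Apply \eqref{eq:kmr} to the matrices $k^{-1/2}I_k\otimes E$ with $E\in\mathcal E$ and $\|E\|_F\le\rho$. We obtain an $X$ such that, for all these $E$,
\[
\bigl|\|EX\|_F^2-\|E\|_F^2\bigr|\le C\bigl(\rho\Gamma/\sqrt k+\Gamma^2/k\bigr).
\]
The right side is at most $3\rho^2/4$ when $\rho$ is a large enough constant multiple of $\Gamma/\sqrt k$. If $E\in\mathcal E$ has $\|E\|_F>\rho$, applying this to $\rho E/\|E\|_F$ yields $\|E\|_F\le2\|EX\|_F$.
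\end{proof}

The matrix $X$ depends only on $P,k,n,s,\kappa$, so a deterministic method can select it without any inquiry.

\begin{proposition}
\label{pro:det}
A quadratic problem with unknown Hessian $H\in\cH_\kappa$ can be solved deterministically to accuracy $1/(n\kappa)$ with $O(\sqrt{sn}\,\ell^{9/2})$ products with $H$.
\end{proposition}

\begin{proof}
As in \citet{jlmsst}, we remove a regularization term gradually. Let $J=\lceil\log_2\kappa\rceil+1$, and put
\begin{equation}
\label{eq:path}
H_j=H+2^{-j}\kappa I\quad(0\le j<J),\qquad H_J=H .
\end{equation}
Then $H_j\in\cH_{2\kappa}$ and $H_j/2\preceq H_{j+1}\preceq H_j$. Set $k=\lceil\Gamma\ell\rceil$ and $r=\lceil C(1+\Gamma^2/k)\rceil=O(\Gamma/\ell)$, with $C$ large. We construct matrices $P_j\succ0$ with the following property:
\begin{quote}
the eigenvalues of $P_j^{-1}H_j$ lie in $[4^{-j}/2,\,2\cdot4^j]$, and at most $jr$ of them lie outside $[1/2,2]$.
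\end{quote}
The matrix $P_0=\kappa I$ has this property.

Given $P=P_j$, let $G=P^{-1/2}H_{j+1}P^{-1/2}$. At most $jr$ of its eigenvalues lie outside $[1/4,2]$. Take $X$ from Lemma \ref{lem:sketch}. Apply Lemma \ref{lem:solver} with Hessian $I+G$, preconditioner $I$, $\cY=\R^n$ and $\delta=1/n$, to solve one linear system for each column of $X$. Since $\|X\|_F^2=n$, this gives $Y$ with
\[
\|Y-R_P(H_{j+1})X\|_F\le1,
\]
at a cost of $O((k+jr\ell)\ell)$ products. Choose any $H'\in\cH_{2\kappa}$ with $\|Y-R_P(H')X\|_F\le1$. By Lemma \ref{lem:sketch},
\begin{equation}
\label{eq:close}
\|R_P(H_{j+1})-R_P(H')\|_F^2=O(1+\Gamma^2/k).
\end{equation}

For $t\in(0,1]$, let $\pi(t)$ be the point of $[1/4,2]$ nearest to $1/t-1$. Define
\[
Z=\pi(R_P(H')),\qquad P_{j+1}=P^{1/2}ZP^{1/2}.
\]
The function $\pi$ is $9$-Lipschitz. Expanding in the eigenbases of the two arguments shows that it is also $9$-Lipschitz on symmetric matrices in the Frobenius norm. By \eqref{eq:close}, the matrix $\pi(R_P(H_{j+1}))-Z$ therefore has at most $r$ eigenvalues of modulus greater than $1/8$.

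Furthermore, $\pi(R_P(H_{j+1}))$ is $G$ with its eigenvalues clipped to $[1/4,2]$, so it differs from $G$ by a matrix of rank at most $jr$. Thus $G-Z$ is the sum of a matrix of norm at most $1/8$ and a matrix of rank at most $(j+1)r$. Since $Z\succeq I/4$, the matrix $Z^{-1/2}GZ^{-1/2}-I$ has at most $(j+1)r$ singular values greater than $1/2$. This proves the bound on exceptional eigenvalues at level $j+1$. The bound on all eigenvalues follows from $I/4\preceq Z\preceq2I$.

Finally, apply Lemma \ref{lem:solver} to the given problem with preconditioner $P_J$. The total cost is $O(J(k+Jr\ell)\ell)=O(\Gamma\ell^3)$.
\end{proof}

\subsection{Upper Complexity Bound}

We return to logistic regression through the box-constrained Newton method of \citet{cmtv}, using the inequality $|\phi'''|\le\phi''$ as in \citet{bach}. Let
\[
f(x)=\frac{l(x)}{\eps L}+\frac12\|x\|^2,\qquad\mathcal X=[-D,D]^n,\qquad\kappa=1/\eps .
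\]
Every Hessian of $f$ lies in $\cH_\kappa$. Since $\|a_i\|_1\le1$,
\begin{equation}
\label{eq:stable}
e^{-\|d\|_\infty}\nabla^2f(x)\preceq\nabla^2f(x+d)\preceq e^{\|d\|_\infty}\nabla^2f(x).
\end{equation}
In particular, for a unit vector $v$ and $0<t\le1$, the quotient $(\nabla f(x+tv)-\nabla f(x))/t$ is within $2t\kappa$ of $\nabla^2f(x)v$. Once $\nabla f(x)$ is known, one inquiry thus gives a Hessian product to any prescribed precision.

A \emph{Newton step} at $x\in\mathcal X$ is a move to $x+d/4$, where $d$ has accuracy $1/2$ for a quadratic problem with
\[
g=\nabla f(x),\qquad\cY=\{y:\|y\|_\infty\le\tfrac12,\ x+y\in\mathcal X\},
\]
and with some Hessian $\tilde H$ satisfying $\frac12\nabla^2f(x)\preceq\tilde H\preceq2\nabla^2f(x)$.

\begin{lemma}
\label{lem:newton}
Starting at $0$, any $\lceil128(1+D)\log(1/\eps)\rceil$ Newton steps produce an $\eps$-solution.
\end{lemma}

\begin{proof}
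Let $z$ minimize $f$ on $\mathcal X$, and let $v=(z-x)/(4(1+D))\in\cY$. By \eqref{eq:stable}, we have $\tilde H/4\preceq\nabla^2f\preceq4\tilde H$ on $x+\cY$. Hence
\[
f(x+\tfrac d4)-f(x)\le\tfrac14Q(d)\le\tfrac18Q(\tfrac v4)\le\tfrac1{32}\bigl(f(x+v)-f(x)\bigr)\le-\frac{f(x)-f(z)}{128(1+D)} .
\]
The final point therefore satisfies
\[
f(\hat x)-f(z)\le\eps(f(0)-f(z))\le(l(0)-l^*)/L\le\|x^*\|^2/4 .
\]
Since $f(z)\le f(x^*)$, we obtain $l(\hat x)-l^*\le\frac34\eps L\|x^*\|^2$.
\end{proof}

\begin{theorem}
\label{thm:detub}
There is a deterministic first-order method, satisfying both parts of Assumption \ref{as:tame}, that finds an $\eps$-solution for every dataset in $\cD(n,s,D,L)$ with
\[
O\bigl((1+D)\sqrt{sn}\,\log^{11/2}(n/\eps)\bigr)
\]
inquiries.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:newton}, it suffices to implement a Newton step with Proposition \ref{pro:det}. We turn approximate products with $H=\nabla^2f(x)$ into exact products with a nearby matrix.

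Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$. Compute $w_i$ with $\|w_i-Hv_i\|\le1/(8n)$. Answer according to $\tilde H=\hat H+I/4$, where $\hat H$ is symmetric and
\[
v_j^\top\hat Hv_i=v_j^\top w_i\qquad(j\ge i).
\]
In this definition, the $v_i$ are completed to an orthonormal basis, with $w_i=Hv_i$ for vectors that were never requested. The product $\hat Hv_i=w_i+\sum_{j<i}(v_i^\top w_j-v_j^\top w_i)v_j$ is available when it is needed.

We have $\|\hat H-H\|_F\le\sqrt{2n}/(8n)$, so each row of $\hat H-H$ has $\ell_1$ norm less than $1/4$. Thus $\tilde H-H$ is symmetric and diagonally dominant with nonnegative diagonal. Such a matrix is a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$, and so lies in $\cC_2$. Its norm is at most $1/2$. Hence $\tilde H\in\cH_{2\kappa}$ and $H\preceq\tilde H\preceq2H$.

At every moment, the answers given so far are exact for such a matrix. Proposition \ref{pro:det} therefore applies and yields a Newton step. The method uses only gradients, at points of $[-D-1,D+1]^n$.
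\end{proof}

\section{Complexity of Randomized First-Order Methods}
\label{sec:rand}

\subsection{Upper Complexity Bound}

With random products, a preconditioner can be learned with no exceptional directions. The next result is a version of the matrix-dictionary recovery of \citet{jlmsst} for the infinite dictionary of $s$-sparse vectors.

\begin{proposition}
\label{pro:rand}
Let $H\in\cH_\kappa$ and $\beta\in(0,1/2)$. There is a randomized procedure that uses $O(s\log^4(n\kappa/\beta))$ products and, with probability at least $1-\beta$, returns $P$ with $H/2\preceq P\preceq2H$. Each product $Hv$ may have error $\delta\|v\|$, where $\delta>0$ depends only on $n$.
\end{proposition}

\begin{proof}
Follow the path \eqref{eq:path} from $P_0=\kappa I$, maintaining $H_j/2\preceq P_j\preceq2H_j$. Given $P=P_j$, the matrix $G=P^{-1/2}H_{j+1}P^{-1/2}$ satisfies $G\succeq I/4$ and belongs to the known compact set
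\[
\mathcal G=\{P^{-1/2}H'P^{-1/2}:H'\in\cC_s,\ H'\preceq2P\}.
\]
It suffices to find $\bar G$ with $\|\bar G-G\|\le1/8$ and to set $P_{j+1}=P^{1/2}\bar GP^{1/2}$.

Let $h=\lceil\log n\rceil$, $p=2h+2$, $m=2^{11}p$ and $\theta=2^{-14}$. Write $\|\cdot\|_p$ for the Schatten $p$-norm. Since $n^{1/p}\le2$, every $G'\in\mathcal G$ has $\|G'-G\|_p\le4$.

We choose $G_1,\dots,G_m\in\mathcal G$ in turn. Given $G_1,\dots,G_i$, put $S=\sum_{u\le i}(G_u-G)$ and $\sigma_i=\|S\|_p$. Draw $X$ uniformly from $\{\pm k^{-1/2}\}^{n\times k}$, where $k=\lceil Cs\log(n\kappa/\beta)\rceil$. Compute $Y=S^hX$ and $Y'=S^{h+1}X$ with $k(h+1)$ products. Let $G_{i+1}$ minimize $\tr(Y^\top G'Y')$ over $G'\in\mathcal G$.

Consider the vectors $a=P^{-1/2}w$ with $w$ $s$-sparse. The pair $S^ha,S^{h+1}a$ lies in one of $\binom ns$ subspaces of dimension at most $2s$, all independent of $X$. A sign matrix with $C\theta^{-2}(2s+t)$ columns preserves inner products of unit vectors in such a subspace up to $\theta$, with probability at least $1-2e^{-t}$ \citep[Theorem 4.6.1]{vershynin}. So with probability at least $1-\beta/(mJ)$, for all these $a$,
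\[
\bigl|\langle Y^\top a,Y'^\top a\rangle-a^\top S^{p-1}a\bigr|\le\theta\|S^ha\|\,\|S^{h+1}a\| .
\]
Every $G'\in\mathcal G$ is a sum of such matrices $aa^\top$ and has norm at most $2$. The inequalities of Cauchy--Schwarz and H\"older give
\[
\bigl|\tr(Y^\top G'Y')-\tr(G'S^{p-1})\bigr|\le\theta\sqrt{\tr(G'S^{p-2})\tr(G'S^p)}\le4\theta\sigma_i^{p-1}.
\]

Now allow inexact products, and suppose $\sigma_i\ge1$. Since $P\succeq I/2$, a product $Sv$ has error at most $2m\delta\|v\|$. The Frobenius errors in $Y$ and $Y'$ are then at most $\eta\sqrt n\,\sigma_i^h$ and $\eta\sqrt n\,\sigma_i^{h+1}$, where $\eta=(1+2m\delta)^{h+1}-1$. They change the trace by at most $2n(2\eta+\eta^2)\sigma_i^{p-1}$, which is at most $\theta\sigma_i^{p-1}$ for small $\delta$. As $G\in\mathcal G$, the matrix $E=G_{i+1}-G$ satisfies $\tr(ES^{p-1})\le10\theta\sigma_i^{p-1}$.

The smoothness inequality for Schatten norms \citep{bcl} states that
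\[
\|S+E\|_p^2\le\|S\|_p^2+2\|S\|_p^{2-p}\tr(ES^{p-1})+(p-1)\|E\|_p^2 .
\]
It yields $\sigma_{i+1}^2\le\sigma_i^2+20\theta\sigma_i+16p$. This also holds if $\sigma_i<1$, since then $\sigma_{i+1}\le5$. Summing and using $\sigma_i\le4m$, we get $\sigma_m^2\le80\theta m^2+16pm\le m^2/64$. Thus $\bar G=\frac1m\sum_iG_i$ is within $1/8$ of $G$. The total number of products is $Jmk(h+1)$.
\end{proof}

\begin{theorem}
\label{thm:randub}
There is a randomized first-order method that, for every dataset in $\cD(n,s,D,L)$, finds an $\eps$-solution with probability at least $9/10$ using
\[
O\bigl((1+D)\,s\,\log^5(n(1+D)/\eps)\bigr)
\]
inquiries. It uses only gradients, at points of $[-D-1,D+1]^n$.
\end{theorem}

\begin{proof}
At each step of Lemma \ref{lem:newton}, apply Proposition \ref{pro:rand} to $\nabla^2f(x)$ using finite differences, with $1/\beta$ equal to ten times the number of steps. Then solve the quadratic problem with the known Hessian $\tilde H=P$ exactly.
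\end{proof}

\subsection{Lower Complexity Bound}

For an $m\times m$ matrix $W$ with independent standard Gaussian entries, we use the bounds
\begin{equation}
\label{eq:gauss}
\Pr\bigl[\sigma_{\min}(W)\le t/\sqrt m\bigr]\le2.35\,t,\qquad\Pr\bigl[\|W\|>3\sqrt m\bigr]\le e^{-m/2},
\end{equation}
from \citet{sst} and \citet{ds}, respectively.

\begin{lemma}
\label{lem:kernel}
Let $Z$ be a standard Gaussian $m\times(m+1)$ matrix. Suppose a procedure adaptively computes $t\le m/50$ products with $Z$ or $Z^\top$, and let $V$ be the span of the vectors multiplied by $Z$. With probability at least $0.87$, all $v\in V$ satisfy $\|Zv\|\ge\|v\|/(100\sqrt{m+1})$.
\end{lemma}

\begin{proof}
We reveal some extra information so that the state always has the following form. There are known orthonormal vectors $u_1,\dots,u_j$ whose span $U$ contains $ZV$, and the vectors $r_i=Z^\top u_i$ are known. Conditionally on the state, the block of $Z$ from $V^\perp$ to $U^\perp$ is standard Gaussian. By linearity, only two kinds of products need to be considered.
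\begin{itemize}
\item For $Z^\top u$ with a unit vector $u\perp U$, set $u_{j+1}=u$. Then $r_{j+1}$ is standard Gaussian in $V^\perp$.
\item For $Zv$ with a unit vector $v\perp V$, the component of $Zv$ in $U^\perp$ is $\chi u_{j+1}$. Here $u_{j+1}$ is a uniform unit vector in $U^\perp$, and $\chi^2$ is an independent chi-square variable with $m-j$ degrees of freedom. Add $v$ to $V$ and reveal $r_{j+1}$, which is $\chi v$ plus an independent standard Gaussian vector in the new $V^\perp$.
\end{itemize}
Both steps preserve the form of the state, and $\|Zv\|^2=\sum_i(r_i^\top v)^2$ for $v\in V$.

Modify this process by giving each $\chi^2$ one more degree of freedom. The two relative entropies between chi-square laws with $\nu$ and $\nu+1$ degrees of freedom sum to $\frac12(\psi(\frac{\nu+1}2)-\psi(\frac\nu2))\le1/\nu$, where $\psi$ is the digamma function. By the chain rule and Pinsker's inequality, the total variation distance between the two processes is at most $\sqrt{t/(2(m-t))}<0.102$.

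The modified process can be generated from a \emph{square} Gaussian matrix $\tilde Z$ of size $m+1$, by keeping a separate orthonormal list $\tilde u_i\in\R^{m+1}$. For a step of the first kind, take any unit vector $\tilde u_{j+1}$ orthogonal to this list. For a step of the second kind, obtain $\chi$ and $\tilde u_{j+1}$ from $\tilde Zv$, and draw $u_{j+1}\in U^\perp\subseteq\R^m$ independently. In both cases, set $r_{j+1}=\tilde Z^\top\tilde u_{j+1}$. In this realization,
\[
\sum_i(r_i^\top v)^2=\|\tilde Zv\|^2\ge\sigma_{\min}(\tilde Z)^2\|v\|^2\qquad(v\in V).
\]
By \eqref{eq:gauss}, the original process fails the stated inequality with probability at most $0.102+0.024$.
\end{proof}

\begin{theorem}
\label{thm:randlb}
Let $\cM$ be a randomized first-order method that makes at most $T$ inquiries, where $100(T+1)\le s$. Then there is a dataset in $\cD(n,s,D,L)$ on which, with probability at least $3/4$,
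\[
l(\hat x)-l^*\ge\frac{L\|x^*\|^2}{C(T+1)^2}>0 .
\]
\end{theorem}

\begin{proof}
Let $m=100(T+1)$. We use only the first $m$ features and may take $L=2/m$. Let $W$ be a standard Gaussian $m\times m$ matrix. Adapting the two-block datasets of \citet{os}, take the rows of $W/(3m)$ with label $1$ and the rows of $\zeta W/(3m)$ with label $-1$, where $0<\zeta<1$. Up to a constant,
\[
l(x)=\sum_{i=1}^m\varphi\Bigl(\frac{(Wx)^{(i)}}{3m}\Bigr),\qquad\varphi(u)=\phi(u)+\phi(\zeta u)-(1-\zeta)u .
\]
The minimizer $c>0$ of $\varphi$ tends to $0$ as $\zeta\uparrow1$. Fix $\zeta$ so that $300cm^2\le\min\{1,D\}$. Then $x^*=3mcW^{-1}\mathbf 1$. Since $\varphi''\ge1/5$ on $[c-1,c+1]$,
\begin{equation}
\label{eq:growth}
l(x)-l^*\ge\frac1{10}\min\Bigl\{1,\frac{\|W(x-x^*)\|^2}{9m^2}\Bigr\}.
\end{equation}
Call $W$ good if $\|W\|\le3\sqrt m$ and $\sigma_{\min}(W)\ge1/(100\sqrt m)$. For good $W$, we have $\|x^*\|\le\min\{1,D\}$, and the dataset lies in $\cD(n,s,D,2/m)$.

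We simulate $\cM$ with the matrix $Z=[W_0\ \ {-z}]$ of Lemma \ref{lem:kernel}. One product reveals $z$. Choose an orthogonal matrix $O_z$ with $O_zz=\|z\|\mathbf 1/\sqrt m$, and set $W=O_zW_0$, which is standard Gaussian. Each inquiry costs two products. Finally, multiply $Z$ by $v=(\hat x,\,3cm^{3/2}/\|z\|)$, for which $O_zZv=W(\hat x-x^*)$. This uses at most $2T+2=m/50$ products.

By Lemma \ref{lem:kernel} and \eqref{eq:gauss}, with probability at least $3/4$ the matrix $W$ is good and
\[
\|W(\hat x-x^*)\|\ge\frac{\max\{\|\hat x\|,\|\hat x-x^*\|\}}{100\sqrt{m+1}}\ge\frac{\|x^*\|}{200\sqrt{m+1}} .
\]
Then \eqref{eq:growth} gives $l(\hat x)-l^*\ge\|x^*\|^2/(Cm^3)$, which is the stated bound. By averaging, some fixed good $W$ has this property with probability at least $3/4$ over the randomness of $\cM$.
\end{proof}

\section{Concluding Remarks}

On sparse logistic regression datasets, the $1/T^2$ lower bound lasts for order $n$ inquiries against linear span methods. Up to logarithms, it lasts for only $\sqrt{sn}$ inquiries against deterministic methods and $s$ inquiries against randomized methods.

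The proofs also apply to linear systems. The adversary leading to \eqref{eq:gap} needs no assumption on the method when the oracle returns products with $H$. Together with Proposition \ref{pro:det} and the conjugate gradient method, it shows that solving systems in $\cH_\kappa$ to accuracy $1/(n\kappa)$ has deterministic matrix--vector complexity $\min\{\sqrt\kappa,\sqrt{sn}\}$, up to powers of $\log(n\kappa)$. In particular, about $\sqrt n$ deterministic products suffice for a positive definite diagonally dominant system, however dense.

Several questions remain. Our methods are economical in inquiries, but we make no claim about their running time. Lemma \ref{lem:interp} uses compactness and gives no explicit bound on the number of samples. We also do not know the optimal dependence on a large $D$, or whether Assumption \ref{as:tame} can be dropped from Theorem \ref{thm:detlb}.

\end{document}
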